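# USEFUL FEATURES CAN FORCE CROWDING OUT, AT A COST SET BY ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner shows *crowding out* when it captures an interaction beside permuted competing columns but loses it beside the informative originals. We ask when no learner can avoid this. We study a parity with an arbitrary fixed pattern of weak clues among $p$ independent binary columns. Cost is the number of rows read by a learner that extracts few bits from each, a model that includes statistical query algorithms. We determine the optimal exponent of $p$ in both arms. With permuted columns it is a weighted leap complexity. With informative columns it is a supremum over joint entropy functions, and it can be much larger. Additive clues of variance $1/p$ reduce a parity of order $k$ to cost $p^2$, and an additive competitor returns it to $p^k$. Between the two exponents, a suitable competitor completely crowds out every learner that succeeds in the permuted arm. Above them, an explicit search is never crowded. Whether competitors can cancel the entire benefit of given clues is undecidable. If noisy parities are hard, crowding is also forced for polynomial-time learners with full access to the table.

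## 1 INTRODUCTION

Anonymous (2026) plant a parity in a regression target and compare informative competing columns with permuted copies. Three tabular foundation models capture less of the parity when the columns are informative, and weak additive or pairwise clues do not prevent the loss. Boosting benefits from the same columns, and further pretraining removes much of the loss in one model. This suggests that crowding is a defect of particular learners. We ask whether a better learner can always avoid it at the same cost.

It cannot. A clue helps because it distinguishes the columns of the interaction from the others, and a competitor can imitate it. Bounded variance allows only a few imitations of a strong clue, but allows about $p^\alpha$ imitations of a clue of variance $p^{-\alpha}$. Permuting the competing columns erases these decoys. Aligning them forces a search through their combinations.

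The length of that search depends on how the decoys overlap. It also depends on which intermediate terms the learner can use to discard them. We determine the resulting cost for every pattern.

There are three contributions:

- **The exact cost of crowding.** Upper and lower bounds with matching exponents cover permuted columns, competitors on separate columns, and arbitrary competitors (Section 3.2).
- **Which clues withstand competitors.** Clues of constant strength lose nothing. For weak clues of equal order and strength, the cost depends on connected components or on fractional edge covers. In general, deciding whether the clues keep any value is impossible (Section 3.3).
- **A mechanism and an optimal repair.** Decoy clues give the lower bound and a conditional result for all efficient learners (Section 4). A search that adapts to the decoys attains the lower bound (Section 5).

## 2 Related work

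**Crowding out.** The matched comparison, the capture coefficient and the clue design are due to Anonymous (2026). Their theory of crowding treats one allocation rule based on marginal association with the label. Our bounds concern all learners with a given budget.

**Leap complexity.** Abbe et al. (2023) measure the difficulty of a sparse function by how many new coordinates must be found at once. Joshi et al. (2024) prove tight statistical query bounds of this form. Latourelle-Vigeant & Misiakiewicz (2026) develop leap complexities for multi-index models. In these models the remaining inputs are uninformative, as in the permuted arm. Feldman et al. (2009) reduce agnostic learning of a parity to learning with random noise. Kalai et al. (2009) grow monomials from terms of lower order and control their number by Parseval's identity. We know of no earlier determination of what a hierarchy of weak terms is worth against an unknown competitor.

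**Limited information per row.** Our cost model follows Ben-David & Dichterman (1998), Shamir (2014) and Feldman et al. (2017). The divergence calculation in Appendix A is standard for such models.

**Entropy and joins.** Atserias et al. (2013) bound database joins by fractional edge covers. Abo Khamis et al. (2017) prove a tight entropic bound for covering a join by several projections. Our Lemma 2 is a weighted form of their greedy argument, and Lemma 1 uses the rearrangement construction of Chan & Yeung (2002). Our contribution is to show that these quantities determine the cost of adaptive learning. Theorem 2 relies on Yashfe (2025), whose theorem Kupavskii & Terekhov (2026) apply to an exponent in extremal set theory.

## 3 Understanding forced crowding

### 3.1 Problem setting

Let $x$ be uniform on $\{\pm1\}^p$. For a tuple $e$ of distinct columns, write $\chi_e=\prod_{j\in e}x_j$. A *pattern* consists of:

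- a family $\mathcal T$ of nonempty subsets of $[k]$, called terms, with a distinguished term $T_0$;
- exponents $\alpha_T\ge0$, with $\alpha_{T_0}=0$;
- nonzero constants $a_T$ with $\sum_T|a_T|\le1/2$.

Put $\theta_T=a_Tp^{-\alpha_T/2}$. The pattern stays fixed as $p\to\infty$, and implied constants may depend on it. Logarithms and entropies use base two.

A *task* places the pattern on an unknown tuple $s\in[p]^k$ of distinct columns. With $s_T=(s_j)_{j\in T}$, the target is

$$y=g+q+c(x)+\varepsilon,\qquad g=\theta_{T_0}\chi_{s_{T_0}},\qquad q=\sum_{T\ne T_0}\theta_T\chi_{s_T},$$

where $\mathbb E[c\mid x_s]=0$, $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb Ey^2\le4$. Here $g$ is the interaction, the terms of $q$ are its clues, and $c$ is the competitor. Clues need not lie inside $T_0$, so staircases are included.

The *capture* of a predictor $\hat f$ is $\kappa=\mathbb E_x[\hat fg]/\mathbb Eg^2$. By orthogonality, this is the coefficient of $g$ in the population regression of $\hat f$ on $(1,g,q,c)$. We require $\|\hat f\|_2\le3$, since otherwise the sum of all possible parities would achieve capture trivially.

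**Three classes of tasks.** In class $\mathsf{all}$, the competitor is unrestricted. In class $\mathsf{sep}$, it depends only on columns outside $s$, as in the planted experiments of Anonymous (2026). In class $\mathsf{perm}$, it is zero.

A task as given is the *aligned arm*. Its *permuted arm* replaces the columns outside $s$ by an independent copy and keeps $y$. The permuted arm of every task belongs to $\mathsf{perm}$, because the old competitor becomes noise.

**Learners.** A learner with *budget* $n$ reads at most $n$ independent rows in order. From each it records $\ell=p^{o(1)}$ bits, computed in any way from that row, earlier records and a random seed. Its output depends on the records and the seed. It knows the pattern and the class, but not $s$, $c$ or the noise law.

The budget measures work rather than context size. A statistical query of bounded second moment and tolerance $p^{-O(1)}\le\tau\le1$ costs $O(\tau^{-2}\log p)$ rows (Lemma 3). Our lower bounds therefore also apply to the statistical query cost $\sum_i\tau_i^{-2}$. Our upper bounds use only correlations $\mathbb E[y\chi_e]$ and read at most $k+1$ cells per row.

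### 3.2 Informative columns raise the optimal exponent

A *profile* is a set function $h(T)=tH(X_T)$, where $t>0$, the variables $X_1,\dots,X_k$ take finitely many values, and $h(\{j\})\le1$ for every $j$. For $E\subseteq\mathcal T\setminus\{T_0\}$, define

$$\Gamma_{\mathsf{all}}(E)=\{\text{profiles }h:\ h(T)\le\alpha_T\text{ for every }T\in E\}.$$

Each of $\Gamma_{\mathsf{perm}}(E)$ and $\Gamma_{\mathsf{sep}}(E)$ contains a single profile,

$$h(T)=\sum_{K:\,K\cap T\ne\emptyset}w_K, \tag{1}$$

where $K$ ranges over the connected components of the hypergraph $([k],E)$. A vertex lying in no member of $E$ has $w_K=1$. For the other components,

$$w_K=0\ \ (\mathsf{perm}),\qquad w_K=\min\Big\{1,\ \min_{T\in E,\,T\subseteq K}\alpha_T\Big\}\ \ (\mathsf{sep}).$$

We realize (1) by setting $X_j=Y_K$ for $j\in K$, with independent $Y_K$ of entropy $w_K$. For each class $\mathsf C$, put

$$\boxed{\ \lambda_{\mathsf C}=\max_{E\subseteq\mathcal T\setminus\{T_0\}}\ \sup_{h\in\Gamma_{\mathsf C}(E)}\ \min_{T\in\mathcal T\setminus E}\big(h(T)+\alpha_T\big).\ } \tag{2}$$

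In this formula, $E$ is the set of imitated clues. A term $T$ has $p^{h(T)}$ plausible placements, and checking one costs $p^{\alpha_T}$ rows. The definitions give

$$1\le\lambda_{\mathsf{perm}}\le\lambda_{\mathsf{sep}}\le\lambda_{\mathsf{all}}\le|T_0|.$$

The last quantity is the exponent of exhaustive search without clues.

**Theorem 1** (Optimal cost). *Fix a pattern and a class $\mathsf C\in\{\mathsf{perm},\mathsf{sep},\mathsf{all}\}$.*

*(i) There is a learner with budget $O(p^{\lambda_{\mathsf C}}\log p)$ that, on every task in $\mathsf C$, satisfies with probability $1-O(1/p)$*
$$\kappa=1+O(p^{-1/2}),\qquad \mathbb E_{x,y}(y-\hat f)^2\le\mathbb Ey^2-\mathbb Eg^2+O(1/p).$$

*(ii) For every $0\le b<\lambda_{\mathsf C}$, there are distributions over tasks in $\mathsf C$ on which every learner with budget $p^b$ has $\mathbb E|\kappa|\le p^{-\Omega(1)}$. The learner may know the distribution.*

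Every permuted arm belongs to $\mathsf{perm}$, which is contained in both other classes. This gives the following consequence.

**Corollary 1** (The crowding window). *Suppose $\lambda_{\mathsf{perm}}<b<\lambda_{\mathsf C}$. Then some learner with budget $p^b$ has capture tending to one on every permuted arm. On the tasks of Theorem 1(ii), every such learner satisfies*
$$\mathbb E[\kappa_{\rm permuted}-\kappa_{\rm aligned}]\to1.$$
*If $b>\lambda_{\mathsf C}$, one learner has capture tending to one in both arms of every task in $\mathsf C$.*

Below $\lambda_{\mathsf{perm}}$, dilution by uninformative columns already defeats every learner in the worst case.

### 3.3 Which clues withstand competitors?

**Strong clues are safe.** The permuted exponent is a weighted leap. Competitors can raise it only when some clues are weak.

**Proposition 1** (Leap). *We have*
$$\lambda_{\mathsf{perm}}=\min\ \max_i\Big(\big|U_i\setminus\textstyle\bigcup_{j<i}U_j\big|+\alpha_{U_i}\Big),$$
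*where the minimum is over sequences of terms $U_1,U_2,\dots$ ending in $T_0$. If every $\alpha_T$ is zero, the three exponents coincide.*

In particular, crowding of a pure parity is never forced.

**For weak clues, the arrangement matters.**

**Proposition 2** (Clues of equal order and strength). *Let $T_0=[k]$. Let the clues form a $d$-uniform hypergraph $G$ on $[k]$, with $d<k$, no isolated vertex and common exponent $\alpha>0$. Then*

$$\lambda_{\mathsf{perm}}=\min\{k,d+\alpha\},\qquad\lambda_{\mathsf{sep}}=\max\{\lambda_{\mathsf{perm}},\ \min(\alpha,1)\,\mathrm{cc}(G)\},\qquad\lambda_{\mathsf{all}}=\max\{\lambda_{\mathsf{perm}},V\}.$$

*Here $\mathrm{cc}(G)$ counts connected components. The number $V$ is the maximum of $\sum_jv_j$ over $v\in[0,1]^k$ with $\sum_{j\in T}v_j\le\alpha$ for all $T\in G$. For $\alpha\le1$, it equals $\alpha$ times the fractional edge cover number of $G$.*

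Table 1: **Optimal exponents for a parity of order $k\ge3$.** Each clue has variance of order $p^{-\alpha}$, with $0<\alpha\le1$.

| Clues | $\lambda_{\mathsf{perm}}$ | $\lambda_{\mathsf{sep}}$ | $\lambda_{\mathsf{all}}$ |
|---|---|---|---|
| None | $k$ | $k$ | $k$ |
| Additive | $1+\alpha$ | $\max\{1+\alpha,k\alpha\}$ | $\max\{1+\alpha,k\alpha\}$ |
| Disjoint pairs ($k$ even) | $2+\alpha$ | $\max\{2+\alpha,k\alpha/2\}$ | $\max\{2+\alpha,k\alpha/2\}$ |
| All pairs | $2+\alpha$ | $2+\alpha$ | $\max\{2+\alpha,k\alpha/2\}$ |
| All pairs through one column | $2+\alpha$ | $2+\alpha$ | $\max\{2+\alpha,(k-1)\alpha\}$ |

For additive clues, the window is nonempty exactly when $1/(k-1)<\alpha<k-1$. Stronger clues admit too few decoys, and weaker ones are useless in both arms. Connected pairwise clues withstand every competitor on separate columns. They can fail when the competitor also interacts with the support.

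**No algorithm recognizes the clues that survive.** Competitors cancel the entire benefit of the clues when $\lambda_{\mathsf{all}}=|T_0|$. A matroid is *almost entropic* if its rank function is a limit of joint entropy functions.

**Theorem 2** (Undecidability). *From a loopless matroid on $m\ge1$ elements with rank $r$, one can compute a pattern with integer exponents such that*
$$|T_0|=2m+r,\qquad\lambda_{\mathsf{perm}}=2m,\qquad\lambda_{\mathsf{sep}}=2m+1,$$
*and $\lambda_{\mathsf{all}}=|T_0|$ if and only if the matroid is almost entropic. Consequently, no algorithm decides whether a given pattern with integer exponents has $\lambda_{\mathsf{all}}=|T_0|$.*

Thus the supremum in (2) cannot be replaced by a finite linear program computed from the pattern.

## 4 A mechanism through decoy clues

Fix $E$ and $h\in\Gamma_{\mathsf C}(E)$. We first convert $h$ into a random support.

**Lemma 1** (Random supports). *Let $0<\delta<1$, and fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ columns. For large $p$, there is a random tuple $s$, with $s_j$ in block $j$, such that every $s_T$ is uniform on a set $A_T$ with*
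$$|A_T|=p^{(1-\delta)h(T)+o(1)},\qquad |A_T|\le p^{h(T)}.$$
*For the profiles (1) and $T\in E$, distinct members of $A_T$ share no column.*

The hard target includes every possible placement of the clues in $E$, but only the true placement of the remaining terms:

$$y=F(x)+\sigma,\qquad F=\sum_{T\in E}\theta_T\sum_{e\in A_T}\chi_e,\qquad \sigma\in\{\pm1\},\quad\mathbb E[\sigma\mid x]=\sum_{T\notin E}\theta_T\chi_{s_T}. \tag{3}$$

Here and below, $T\notin E$ means $T\in\mathcal T\setminus E$. The function $F$ does not depend on the realized support, so the lower bound survives giving it to the learner. Subtracting $F$ removes the true clues together with the decoys. Subtracting only $c$ would restore a task in $\mathsf{perm}$, but the learner cannot tell which part of $F$ is $c$.

**Full access to the table.** The same mechanism works without restricting the information taken from each row. Let $S\subseteq[p]$ be uniformly random, and let $\sigma\in\{\pm1\}$ have conditional mean $\chi_S(x)/2$. The *noisy parity assumption* says that no polynomial-time algorithm recovers $S$ from examples $(x,\sigma)$ with non-negligible probability (Blum et al., 1993).

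**Proposition 3** (All efficient learners). *Let $y=\sigma+p^{-1/2}\sum_{j=1}^px_j$, with interaction $g=\chi_S/2$ and competing columns $[p]\setminus S$. In the permuted arm, a polynomial-time learner attains capture one with probability $1-o(1)$ from $O(p\log p)$ rows. Under the noisy parity assumption, $\mathbb E|\kappa|$ is negligible in the aligned arm for every polynomial-time learner whose predictor is polynomially bounded and efficiently computable.*

The clue and the competitor here are both linear, each with variance close to $1/2$.

## 5 Recovering the interaction at optimal cost

**Tests and lists.** To *test* a tuple $e\in[p]^T$ of distinct columns, estimate $\mathbb E[y\chi_e]$ within $|\theta_T|/4$. Accept if the estimate has magnitude at least $3|\theta_T|/4$. A test costs $O(p^{\alpha_T}\log p)$ rows.

A list $D_T$ of tuples is *admissible* if $|D_T|\le p^{\alpha_T}$. In $\mathsf{sep}$ we also require its tuples to share no columns, and in $\mathsf{perm}$ we require $|D_T|=1$. A *state* consists of a set $E\subseteq\mathcal T\setminus\{T_0\}$ and an admissible list for each $T\in E$. Its candidate supports are

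$$J=\{u\in[p]^k:\ u_T\in D_T\text{ for all }T\in E\}.$$

Different candidates may have to be checked through different terms. The next lemma finds an affordable assignment.

**Lemma 2** (Weighted covering). *For every state, there are sets $L_T\subseteq[p]^T$, $T\notin E$, with $|L_T|\,p^{\alpha_T}\le2p^{\lambda_{\mathsf C}}$, such that each $u\in J$ has $u_T\in L_T$ for some $T\notin E$.*

**The search.** Start with $E=\emptyset$. At each state:

1. Construct the sets $L_T$, and test all their tuples with distinct entries.
2. Save the accepted tuples for $T_0$.
3. For every other $T\notin E$, form $O(1)$ admissible lists from its accepted tuples, as in Appendix B.3. For each list, recurse with $T$ added to $E$ and that list as $D_T$.

Finally, estimate the coefficient of every saved column set within $p^{-1/2}$, and output the resulting sum of parities.

**Running time.** Let $\lambda^+$ be $\lambda_{\mathsf{all}}$ with profiles replaced by *polymatroids* satisfying $h(\{j\})\le1$. A polymatroid is a monotone submodular set function that vanishes at $\emptyset$.

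**Proposition 4** (Time). *For $\mathsf{perm}$ and $\mathsf{sep}$, the search runs in time $p^{\lambda_{\mathsf C}+o(1)}$. For $\mathsf{all}$, the accuracy in Theorem 1(i) is attainable in time $p^{\lambda^++o(1)}$. The patterns of Proposition 2 have $\lambda^+=\lambda_{\mathsf{all}}$.*

## 6 Discussion

A positive matched contrast can have two explanations. Above $\lambda_{\mathsf C}$, it is a shortcoming that another learner avoids at the same budget. Inside the window, there are tasks on which it cannot be avoided, even with exact knowledge of the task prior. Benchmarks that vary clue strength with table width should distinguish these regimes.

**Limitations.** The results are asymptotic and concern independent binary columns and worst-case competitors. They do not explain the losses that Anonymous (2026) observe on narrow tables. Proposition 1 instead suggests that those losses are avoidable.

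Theorem 1(ii) does not cover learners that repeatedly process a stored table, for which fast matrix multiplication can improve exponents (Valiant, 2015). Proposition 3 covers them, but it is conditional and uses a parity of growing order. For unrestricted competitors, we match the optimal budget in running time only when $\lambda^+=\lambda_{\mathsf{all}}$.

The noise in (3) is centered given $x$ but is not independent of $x$. Independent noise suffices throughout the windows of Proposition 2 (Appendix A.3). We do not prove this for general patterns.

## REFERENCES

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. *COLT*, 2023.

M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? *PODS*, 2017. arXiv:1612.02503.

Anonymous. Useful features can crowd out interactions in tabular foundation models. Submission to ICLR 2027, 2026.

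A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 2013.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 1998.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

T. H. Chan and R. W. Yeung. On a relation between information inequalities and group theory. *IEEE Transactions on Information Theory*, 2002.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 2009.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

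N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

A. Kupavskii and N. Terekhov. Almost entropic matroids and $(k,L)$-systems. arXiv:2610.27892, 2026.

H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

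Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 1997.

**Appendix outline.** Appendix A proves the lower bounds, Appendix B analyzes the search, and Appendix C evaluates the exponents.

## A Lower bounds

### A.1 Proof of Lemma 1

Write $h(T)=tH(X_T)$ and $M=\lfloor(1-\delta)t\log p\rfloor$. Choose a sequence of $M$ points in the support of $X$ whose empirical law tends to the law of $X$. Permute the sequence uniformly at random, and let $Z_j$ be its sequence of $j$th coordinates.

For each $T$, the variable $Z_T$ is uniform over the distinct rearrangements of a fixed sequence. Their number is a multinomial coefficient, which by Stirling's formula is
$$2^{MH(X_T)+o(M)}=p^{(1-\delta)h(T)+o(1)}.$$
It is exactly one if $h(T)=0$. It is therefore at most $p^{h(T)}$ for large $p$.

Each $Z_j$ takes at most $p^{1-\delta+o(1)}$ values. Encode them injectively as columns of block $j$, and let $s_j$ encode $Z_j$. For the profiles (1), the $Z_j$ coincide within each component. Any one coordinate of $s_T$ then determines $s_T$ when $T\in E$, which gives the last assertion. □

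### A.2 Proof of Theorem 1(ii)

By (2), we can choose $E$, $h\in\Gamma_{\mathsf C}(E)$, $\delta\in(0,1)$ and $\gamma>0$ such that
$$(1-\delta)h(T)+\alpha_T\ge b+\gamma\qquad(T\notin E).$$
Draw $s$ from Lemma 1 and use the target (3). The sign $\sigma$ exists because its prescribed mean has magnitude at most $1/2$.

**The task belongs to the class.** Put $\varepsilon=\sigma-\mathbb E[\sigma\mid x]$ and
$$c=\sum_{T\in E}\theta_T\sum_{e\in A_T\setminus\{s_T\}}\chi_e.$$
Then $y=g+q+c+\varepsilon$. Each tuple in this sum has some $e_j\ne s_j$. That column lies in block $j$, hence outside $s$, so $\mathbb E[c\mid x_s]=0$. For $\mathsf{sep}$, this holds for every $j\in T$, so $c$ involves no column of $s$. For $\mathsf{perm}$, we have $|A_T|=1$ on $E$, so $c=0$.

Distinct pairs $(T,e)$ give distinct column sets. Hence $\|F\|_2^2=\sum_{T\in E}\theta_T^2|A_T|\le1/4$ and $\|y\|_2\le3/2$.

**One row reveals little.** Fix the learner's seed. Let $P_s$ be the law of its records under (3). Let $P_0$ be their law when $\sigma$ is instead a fair sign independent of $x$. The law $P_0$ does not depend on $s$.

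Fix a history of records. Since $F$ is fixed, the next record is a function of $(x,\sigma)\in\{\pm1\}^{p+1}$. Let $I_z$ indicate that it equals $z$. Use the uniform measure on this cube for norms and inner products, and put $\mu_z=\mathbb EI_z$, omitting values with $\mu_z=0$. Under support $s$, the record $z$ has probability
$$\mu_z^s=\mathbb E\Big[I_z\Big(1+\sigma\sum_{T\notin E}\theta_T\chi_{s_T}\Big)\Big]\ge\mu_z/2.$$

Let $Q_z$ be the projection of $I_z$ onto polynomials of degree at most $k+1$. Put
$$\Delta=\max_{T\notin E}\frac{\theta_T^2}{|A_T|}\le p^{-b-\gamma+o(1)}.$$
The Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E_s(\mu_z^s-\mu_z)^2\le|\mathcal T|\sum_{T\notin E}\frac{\theta_T^2}{|A_T|}\sum_{e\in A_T}\langle I_z,\sigma\chi_e\rangle^2\le|\mathcal T|\,\Delta\,\|Q_z\|_2^2.$$

Hypercontractivity states that $\|Q\|_\nu\le(\nu-1)^{d/2}\|Q\|_2$ for $\nu\ge2$ and polynomials $Q$ of degree at most $d$ on the cube (O'Donnell, 2014, Theorem 9.21). Take $\nu=2\ell+2$. By Hölder's inequality,
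$$\|Q_z\|_2^2=\langle I_z,Q_z\rangle\le\mu_z^{1-1/\nu}\nu^{(k+1)/2}\|Q_z\|_2.$$
There are at most $2^\ell$ values of $z$, so concavity yields
$$\sum_z\frac{\|Q_z\|_2^2}{\mu_z}\le\nu^{k+1}\sum_z\mu_z^{1-2/\nu}\le\nu^{k+1}2^{2\ell/\nu}\le2\nu^{k+1}.$$
Relative entropy, measured in nats, is at most the chi-square divergence. Therefore
$$\mathbb E_s\,\mathrm{KL}(\mu\,\|\,\mu^s)\le\mathbb E_s\sum_z\frac{(\mu_z^s-\mu_z)^2}{\mu_z^s}\le4|\mathcal T|\,\Delta\,\nu^{k+1}.$$

**From records to capture.** In the chain rule for $\mathrm{KL}(P_0\|P_s)$, histories are drawn from $P_0$. We may therefore average over $s$ at each fixed history. For $n\le p^b$,
$$\mathbb E_s\,\mathrm{KL}(P_0\|P_s)\le4n|\mathcal T|\,\Delta\,\nu^{k+1}\le p^{-\gamma+o(1)}.$$
Pinsker's and Jensen's inequalities give $\mathbb E_s\mathrm{TV}(P_0,P_s)\le p^{-\gamma/2+o(1)}$.

Under $P_0$, the predictor is independent of $s$. Bessel's inequality bounds its mean squared correlation with $\chi_{s_{T_0}}$ by $9/|A_{T_0}|$, and $|A_{T_0}|\ge p^{\gamma-o(1)}$. This correlation always has magnitude at most three. Hence
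$$|a_{T_0}|\,\mathbb E|\kappa|\le3|A_{T_0}|^{-1/2}+3\,\mathbb E_s\mathrm{TV}(P_0,P_s)\le p^{-\gamma/2+o(1)}.$$
The bound is uniform in the seed, so we can average over it. □

### A.3 Independent noise

Suppose $T_0$ is the only term outside $E$. Appendix C shows that this case supplies every nonempty window in Proposition 2. The preceding bound changes only by a constant if we take $\mathbb E[\sigma\mid x]=\chi_{s_{T_0}}/2$.

Let $\varphi_\pm$ be the standard Laplace densities centered at $\pm a_{T_0}$. Their ratios are at most $\exp(2|a_{T_0}|)<3$. Thus $K_\pm=(3\varphi_\pm-\varphi_\mp)/2$ are densities, and
$$\tfrac34K_\pm+\tfrac14K_\mp=\varphi_\pm.$$
Adding a draw from $K_\sigma$ to $F(x)$ produces $y=g+q+c+\varepsilon$, with standard Laplace noise independent of $x$ and $\mathbb Ey^2\le4$. A learner can simulate this draw using its seed, so the lower bound applies to this target too.

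### A.4 Proof of Proposition 3

With probability $1-o(1)$, $|S|\ge2$. In the permuted arm, $\mathbb E[yx_j]$ then equals $p^{-1/2}$ on $S$ and zero elsewhere. Median-of-means estimates from $O(p\log p)$ shared rows recover $S$ with probability $1-o(1)$. Output $\chi_S/2$.

Aligned rows can be generated from $(x,\sigma)$ without knowing $S$. Suppose an efficient learner has non-negligible $\mathbb E|\kappa|$. Its predictor is polynomially bounded. Hence, for infinitely many $p$, it has inverse-polynomial correlation with $\chi_S$ with inverse-polynomial probability.

Given queries to a function with values in $[-1,1]$, the Goldreich–Levin algorithm runs in time $\mathrm{poly}(p,1/\tau)$. With probability at least $1/2$, it returns a list containing all Fourier coefficients of magnitude at least $\tau$ (Goldreich & Levin, 1989; O'Donnell, 2014, Section 3.5). Apply it to the rescaled predictor and output a random member of the list. This recovers $S$ with non-negligible probability, contradicting the assumption. □

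## B Upper bounds

### B.1 Estimating a correlation

**Lemma 3** (Estimation). *Fix $C$. If $\mathbb E\psi(x,y)^2\le4$ and $p^{-C}\le\tau\le1$, then $O(\tau^{-2}\log p)$ rows, with $O(\log p)$ bits each, estimate $\mathbb E\psi$ within $\tau$ except with probability $p^{-C}$.*

*Proof.* Clip $\psi$ at $\pm16/\tau$, then round toward zero to a multiple of $\tau/4$. The result needs $O(\log p)$ bits, has second moment at most four, and has bias at most $\tau/2$. By Chebyshev's inequality, an average of $\lceil64/\tau^2\rceil$ values is within $\tau/2$ of its mean with probability at least $3/4$. Take the median of $O(\log p)$ independent averages. □

### B.2 Proof of Lemma 2

If $J$ is empty, take all $L_T$ empty. Assume it is not.

**Unrestricted competitors.** Put $r_T=\lceil p^{\alpha_T}\rceil\le2p^{\alpha_T}$. Build a sequence $u^1,u^2,\dots$ in $J$, allowing repetitions. At any time, let $L_T$ contain the values that have occurred $r_T$ times among the projections $u^i_T$. While some $u\in J$ has $u_T\notin L_T$ for every $T\notin E$, append it.

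For $T\notin E$, no value of the projection ever occurs more than $r_T$ times. The process therefore stops at some length $N\ge1$. At that point the sets $L_T$ cover $J$, and $|L_T|\le N/r_T$.

Let $X=u^I$ for a uniform index $I\in[N]$, and put $h(T)=H(X_T)/\log p$. Each $X_j$ takes at most $p$ values, and $X_T\in D_T$ for $T\in E$. Thus $h\in\Gamma_{\mathsf{all}}(E)$. By (2), some $U\notin E$ satisfies $h(U)+\alpha_U\le\lambda_{\mathsf{all}}$.

Each value of $X_U$ has probability at most $r_U/N$, so $H(X_U)\ge\log(N/r_U)$. It follows that
$$N\le r_U\,p^{h(U)}\le2p^{\lambda_{\mathsf{all}}}.$$
Hence $|L_T|p^{\alpha_T}\le N\le2p^{\lambda_{\mathsf{all}}}$ for every $T\notin E$.

**Separate or permuted competitors.** We claim that at most $p^{w_K}$ assignments to a component $K$ are consistent with its lists. An uncovered vertex has $p$ assignments. In $\mathsf{perm}$, any other component has at most one.

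In $\mathsf{sep}$, one coordinate determines a tuple within an admissible list. By connectivity, one coordinate determines the assignment to all of $K$. The number of assignments is therefore at most $p$, and at most $|D_T|$ for each $T\in E$ inside $K$. This proves the claim.

Choose $U\notin E$ minimizing $h(U)+\alpha_U$ for the profile (1). Let $L_U$ be the projection of $J$ onto $U$, and leave the other sets empty. Then $|L_U|\le p^{h(U)}\le p^{\lambda_{\mathsf C}-\alpha_U}$. □

### B.3 Proof of Theorem 1(i)

First suppose that every estimate is accurate. Write $\beta_e=\mathbb E[y\chi_e]$. Since $\mathbb E[c\mid x_s]=0$, we have $\beta_{s_T}=\theta_T$. Thus $s_T$ is accepted whenever it is tested for $T$. Every tuple accepted for $T$ has $|\beta_e|\ge|\theta_T|/2$. By Bessel's inequality, there are at most $16\,k!/\theta_T^2=O(p^{\alpha_T})$ such tuples.

**Forming admissible lists.** In $\mathsf{all}$, divide the accepted tuples into $O(1)$ lists of size at most $\lfloor p^{\alpha_T}\rfloor$. In $\mathsf{perm}$, all nonzero coefficients lie inside $s$, so at most $k^k$ singleton lists suffice.

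In $\mathsf{sep}$, first discard each tuple containing a column that occurs in more than $k^k$ accepted tuples. A tuple with a nonzero coefficient lies inside $s$ or is disjoint from it, so $s_T$ is not discarded. Each remaining tuple meets at most $k^{k+1}$ others. Greedy coloring divides them into $O(1)$ families of disjoint tuples, which we then divide by size.

In every class, if $s_T\in L_T$, one of the resulting lists contains $s_T$.

**Finding the interaction.** The initial state has $s\in J$. At any state with $s\in J$, Lemma 2 gives a term $T\notin E$ with $s_T\in L_T$. If $T=T_0$, the interaction is saved. Otherwise some child state has a larger $E$ and still has $s\in J$. Since $E$ can grow at most $|\mathcal T|-1$ times, the interaction is eventually saved.

**Cost and accuracy.** The recursion has bounded depth and bounded branching, so it visits $O(1)$ states. By Lemmas 2 and 3, each uses $O(p^{\lambda_{\mathsf C}}\log p)$ rows. Since $\alpha_{T_0}=0$, only $O(1)$ distinct column sets are saved. Their final estimates cost $O(p\log p)$ rows, which fits the budget because $\lambda_{\mathsf C}\ge1$.

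The output $\hat f=\sum_e\hat\beta_e\chi_e$, summed over these sets, has norm at most $2+o(1)$ and capture $1+O(p^{-1/2})$. Its risk is
$$\mathbb Ey^2-\sum_e\beta_e^2+\sum_e(\hat\beta_e-\beta_e)^2\le\mathbb Ey^2-\mathbb Eg^2+O(1/p).$$

To handle inaccurate estimates, stop and output zero if the budget or the norm bound would be exceeded. Every estimate uses fresh rows, and there are $O(p^k\log p)$ estimates. Lemma 3 with large $C$ and a union bound give failure probability $O(1/p)$. □

### B.4 Proof of Proposition 4

For $\mathsf{perm}$ and $\mathsf{sep}$, list the assignments to a component by trying the $p$ values of one coordinate and propagating through the lists. The set $L_U$ is a product of projections of these assignments. Testing, discarding and coloring take time nearly linear in the budget.

For $\mathsf{all}$, we use Theorem 1.7 of Abo Khamis et al. (2017), in its arXiv numbering. The input consists of relations of total size $N$ on a fixed set of variables, and several target sets of variables. Their algorithm returns a relation for each target, such that every tuple of the join projects into at least one returned relation. It takes time $(N+2^\Lambda)\,\mathrm{polylog}\,N$. Here $\Lambda$ maximizes the smallest target value over polymatroids whose value on each input relation's variables is at most the logarithm of its size bound.

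Use the lists $D_T$ and the range $[p]$ of each coordinate as input relations. For each $T\notin E$ with $\alpha_T\le\lambda^+$, add a variable $i_T\in[r_T]$ and the target $(u_T,i_T)$. Only such terms ever enter $E$, so $N=O(p^{\lambda^+})$.

Divide any feasible polymatroid by $\log p$ and restrict it to $[k]$. By definition of $\lambda^+$, some $T\notin E$ has $h(T)+\alpha_T\le\lambda^+$. This term is a target, so subadditivity gives $2^\Lambda\le2p^{\lambda^+}$.

Let $R_T$ be the returned relations, and put
$$L_T=\{e:(e,i)\in R_T\text{ for every }i\in[r_T]\}.$$
Then $|L_T|r_T\le p^{\lambda^++o(1)}$. These sets cover $J$: otherwise, choosing a missing $i_T$ for every target would give an uncovered tuple of the join. Appendix B.3 now applies. The last assertion of the proposition is checked in the proof of Proposition 2 below. □

## C Evaluating the exponents

Call the inner minimum in (2) the *value* of $(E,h)$.

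**Proof of Proposition 1.** In $\mathsf{perm}$, $h(T)=|T\setminus\bigcup E|$. Given $E$ and a sequence ending in $T_0$, take the first term $U_i$ outside $E$. Then $h(U_i)\le|U_i\setminus\bigcup_{j<i}U_j|$. Thus $\lambda_{\mathsf{perm}}$ is at most the stated minimum.

Conversely, start from $E=\emptyset$ and repeatedly append a term attaining the inner minimum, until $T_0$ is appended. Every step costs at most $\lambda_{\mathsf{perm}}$.

If all exponents vanish, each $h\in\Gamma_{\mathsf{all}}(E)$ vanishes on the coordinates in $\bigcup E$. Subadditivity gives $h(T)\le|T\setminus\bigcup E|$, so $\lambda_{\mathsf{all}}\le\lambda_{\mathsf{perm}}$. □

**Proof of Proposition 2.** If $E\ne G$, the value is at most $\min\{k,d+\alpha\}$. In all three classes, $E=\emptyset$ and $h(T)=|T|$ attain this bound.

If $E=G$, the value is $h([k])$. It is zero in $\mathsf{perm}$ and $\min(\alpha,1)\,\mathrm{cc}(G)$ in $\mathsf{sep}$. In $\mathsf{all}$, put $v_j=h([j])-h([j-1])$. Monotonicity and submodularity give $v_j\in[0,1]$ and
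$$\sum_{j\in T}v_j\le h(T)\le\alpha\qquad(T\in G).$$
Hence $h([k])\le V$. Independent variables whose entropies form an optimal $v$ attain $V$. The upper bounds used only the polymatroid axioms, so also $\lambda^+=\lambda_{\mathsf{all}}$.

For $\alpha\le1$, the constraints $v_j\le1$ are redundant because $G$ has no isolated vertex. Linear programming duality then identifies $V/\alpha$ with the fractional edge cover number. □

**Proof of Theorem 2.** Let the matroid have ground set $[m]$ and rank function $\mathrm{rk}$. Add a set $W$ of $2m$ new indices. Use the following terms:

- every nonempty $T\subseteq[m]$, with $\alpha_T=\mathrm{rk}(T)$;
- $B\cup W$ for every basis $B$, with exponent zero.

Choose any term of the second kind as $T_0$, and set every $a_T=1/(2|\mathcal T|)$. Let $E_0$ contain all terms of the first kind.

If $E$ omits some $T\in E_0$, its value is at most $|T|+\mathrm{rk}(T)\le2m$. If $E$ contains some $B\cup W$, then $h(W)=0$, and its value is at most $h(T_0)\le r$. Thus only $E=E_0$ can have value above $2m$.

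For $E_0$, the value is $\min_Bh(B\cup W)$. This is $2m$ in $\mathsf{perm}$. It is $2m+1$ in $\mathsf{sep}$, where $[m]$ is a single component of weight one. In $\mathsf{all}$, we have $h(B\cup W)\le h(B)+2m$. Equality holds when the variables on $W$ are chosen independently, each with profile value one. Therefore
$$\lambda_{\mathsf{all}}=2m+\sup\Big\{\min_Bh(B):\ h\text{ is a profile on }[m],\ h\le\mathrm{rk}\Big\}.$$
The supremum is at most $r$.

Suppose entropy functions $H_i$ converge to $\mathrm{rk}$. Since the matroid has no loops, $t_i=\min_{T\ne\emptyset}\mathrm{rk}(T)/H_i(T)$ tends to one. The profiles $t_iH_i\le\mathrm{rk}$ show that the supremum equals $r$.

Conversely, suppose that for every $\eta>0$ there is a profile $h\le\mathrm{rk}$ with $h(B)\ge r-\eta$ for all bases. Given $T$, extend a maximal independent subset $I\subseteq T$ to a basis $B$. Then
$$\mathrm{rk}(T)\ge h(T)\ge h(I)\ge h(B)-|B\setminus I|\ge\mathrm{rk}(T)-\eta.$$
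Thus $\mathrm{rk}$ is a limit of positive multiples of entropy functions. The closure of the set of entropy functions is a convex cone (Zhang & Yeung, 1997), so the matroid is almost entropic.

Finally, Yashfe (2025) proves that no algorithm decides whether a finite matroid is almost entropic. Deleting loops does not change that property, and the empty matroid is trivially almost entropic. An algorithm deciding whether $\lambda_{\mathsf{all}}=|T_0|$ would therefore contradict that theorem. □
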